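# Nearly Optimal Tests of Linear Restrictions in Logistic and Poisson Regression are NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized linear model with natural link function, ML-estimation under linear constraints is a convex problem. We show that nearly optimal testing of such constraints is intractable in the worst case, even against a single given alternative. Assume NP ⊄ BPP, and take any polynomial-time test of $\beta_1\le0$ in logistic regression that keeps its level for every design. Then there are designs with $p$ coefficients on which it has almost no power against a fixed positive value of $\beta_1$, although another test of the same level detects values of order $p^{-1/2}$. At the missed alternative both error probabilities could be as small as $e^{-cp}$. Conversely, for $T\ge p$ observations a polynomial-time likelihood ratio test succeeds whenever both errors can be brought below $e^{-Cp\log(eT/p)}$. With many constraints the lower bound already holds for $T=p$, where the two orders coincide. For Poisson regression the lower bounds hold with $\sqrt p$ in place of $p$. For normal responses we prove a minimax version, in which some parameters occur only in the constraints.

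**Key Words:** Generalized linear models (GLM), natural link function, linear inequality restrictions, likelihood ratio test, nuisance parameters, NP-hardness, coset coding.

## 1 Testing Linear Restrictions in Generalized Linear Models

A linearly restricted GLM poses two tasks: to compute the restricted ML-estimate, and to decide whether the data contradict the restrictions. For natural link functions [Kredler (1996)] solves the first task by a globally and quadratically convergent SQP-method. He remarks that the distribution theory needed for the second task is difficult already for linear constraints. We show that this difficulty has a computational core which, unless NP ⊆ BPP, no test statistic and no method of calibration can remove.

Let $y_1,\dots,y_T$ be independent responses with densities proportional to
$$\exp\big(y_t\theta_t-d(\theta_t)\big),\qquad \theta_t=z_t^T\beta,\quad \beta\in\mathbb R^p, \tag{1}$$
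with respect to a fixed measure. The design matrix $Z$ has the rows $z_t^T$. We consider Bernoulli, Poisson and unit variance normal responses, for which $d(\theta)$ is $\log(1+e^\theta)$, $e^\theta$ and $\theta^2/2$. Write $\mu=d'$ for the mean function, $f_\beta$ for the joint density and $l(\beta)=\log f_\beta(y)$. The hypothesis is
$$H_0:\ \beta\in R=\{\beta\mid A\beta\le b\}\ne\emptyset . \tag{2}$$

For fixed $p$ the likelihood ratio statistic is calibrated by mixtures of $\chi^2$-distributions, see [Wolak (1987)] and [Fahrmeir & Klinger (1994)]. Classical approximations can fail when $p$ grows, cf. [Sur et al. (2019)]. Two tests keep their level for every design and need only convex optimization. One is the split likelihood ratio test of [Wasserman et al. (2020)]. The other is the logistic likelihood ratio test with the critical value of order $p\log(eT/p)$ of [Chardon et al. (2026)]. Both can be very conservative when there are many nuisance parameters.

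Optimal tests against a given alternative $\beta^*$ are described by least favourable mixtures, cf. [Elliott et al. (2015)]. [Goldenshluger et al. (2015)] compute nearly optimal tests by convex programming for normal, Poisson and discrete observations, provided the hypotheses are convex in the *mean*. Hypothesis (2) is convex in the *natural parameter*. The question is whether this kind of convexity suffices as well.

Say that the evidence at $\beta^*$ is $\mathcal E$ if the best test of $H_0$ against $\beta^*$ has both error probabilities $e^{-\mathcal E}$. Without limits on computation a constant amount of evidence gives level $\alpha$ and power $1-\alpha$. The table shows the order of evidence needed, in the worst case, by a polynomial-time test that keeps its level on all inputs. All lower bounds assume NP ⊄ BPP, i.e. that NP-complete problems have no randomized polynomial-time algorithms.

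| Responses | Problems | Necessary | Sufficient |
|---|---|---|---|
| Bernoulli | $Z=I_p$, any polyhedron | $p$ | $p$ |
| Bernoulli | any design with $T\ge p$, $H_0:\beta_1\le0$ | $p$ (with $T\le p^7$) | $p\log(eT/p)$ |
| Poisson | $Z=I_p$, tame problems (section 2.1) | $\sqrt p$ | $\sqrt p$ |
| Poisson | any design, $H_0:\beta_1\le0$ | $\sqrt p$ (with $T\le p^7$) | not treated |
| normal | any design, any polyhedron | $1$ | $1$ |

Earlier computational lower bounds for inference mostly concern sparse or contaminated models. They rest on average-case conjectures or on restricted classes of algorithms, see e.g. [Berthet & Rigollet (2013)], [Xie & Huang (2026)] and [Diakonikolas et al. (2026)]. [Zhang et al. (2014)] derive a gap for sparse regression from a worst-case assumption. We know of no earlier bound of this kind for a correctly specified GLM with a convex hypothesis.

Maximizing a convex function over a polytope is NP-hard, cf. [Bodlaender et al. (1990)], so it is no surprise that the size of one particular test can be hard to compute. Our task is to exclude *all* tests at once. For this we build polytopes on which a mixture of null distributions reproduces the whole law of the data under $\beta^*$ if an NP-hard problem has a solution. The solution is concealed by the coset coding of [Wyner (1975)]. Secret sharing has been used in NP-hardness proofs before, notably by [Hirahara (2022)].

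The next section proves the entries of the table. In section 3 the same polytopes are applied to normal responses when no alternative is given.

## 2 Polynomial-Time Tests, Upper and Lower Bounds

Throughout, $\alpha\in(0,\frac12)$ is a fixed rational level. The positive constants $c,C,C_1,C_2$ depend only on $\alpha$ and, where it occurs, on $\varepsilon$. Total variation distance is abbreviated TV. Linear and convex quadratic programs with rational data can be solved exactly in polynomial time, see [Kozlov et al. (1979)].

**Def. 2.1 (Problem, Evidence)**

*A **problem** is a rational tuple $\Pi=(Z,A,b,\beta^*)$. Its **evidence** is*
$$\mathcal E(\Pi)=-\log\ \inf_\varphi\ \max\Big\{\sup_{\beta\in R}E_\beta\varphi,\ E_{\beta^*}(1-\varphi)\Big\},$$
*where $\varphi$ runs through all randomized tests.*

Tossing a coin shows $\mathcal E\ge\log2$. Let $B=\inf_{\beta\in R}\big(-\log\int\sqrt{f_\beta f_{\beta^*}}\big)$. If both errors of $\varphi$ are at most $\delta$, split the integral according to $\varphi$ and $1-\varphi$. The Cauchy-Schwarz inequality then bounds it by $2\sqrt\delta$. Hence
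$$2B\ge\mathcal E-2\log2 . \tag{3}$$

**Def. 2.2 (Valid Procedure)**

*A **procedure** is a randomized algorithm which reads $(\Pi,y)$ and accepts or rejects $H_0$ in time polynomial in the binary length of its input. It is **valid** if for every $\Pi$ and every $\beta\in R$ it rejects with probability at most $\alpha$. Its **power** is the probability of rejection under $\beta^*$.*

Normal responses are read with polynomially many binary places. A procedure may use $\beta^*$, so the lower bounds of this section are not caused by ignorance of the alternative.

### 2.1 What Convex Optimization Achieves

For Bernoulli responses let $N=\sum_{i=0}^p\binom Ti$, which is at most $(eT/p)^p$ if $T\ge p$. Lemma 2.2 of [Chardon et al. (2026)] gives, for every design,
$$\sum_{y\in\{0,1\}^T}\ \sup_\beta f_\beta(y)\le N. \tag{4}$$

**Algorithm LR**

**Step 1:** *Unrestricted and Restricted Fit.* With $\hat l=\sup_\beta l(\beta)$ and $\tilde l=\sup_{\beta\in R}l(\beta)$, compute a rational $\Lambda$ within distance $1$ of $\hat l-\tilde l-\log(N/\alpha)$.

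**Step 2:** *Decision.* Reject if and only if $\Lambda\ge1$.

**Theorem 2.3 (Upper Bound for Logistic Regression)**

*Algorithm LR is a valid procedure which does not use $\beta^*$. Its power is at least $1-\alpha$ whenever $\mathcal E\ge2\log(N/\alpha)+4$.*

Proof:
By (4) and Markov's inequality, for every $\beta$,
$$P_\beta\big(\hat l-l(\beta)\ge\log(N/\alpha)\big)\le\alpha. \tag{5}$$
For $\beta\in R$ rejection implies this event, so the level is kept.

The density at $(\beta+\beta^*)/2$ is the normalized geometric mean of $f_\beta$ and $f_{\beta^*}$. Thus $\hat l\ge\frac12(l(\beta)+l(\beta^*))+B$ for all $\beta\in R$. With (3),
$$(\hat l-\tilde l)+(\hat l-l(\beta^*))\ge2B\ge2\log(N/\alpha)+2 .$$
Now (5) at $\beta^*$ gives the power.

It remains to carry out Step 1. With the binary entropy $H$, the difference $d(\theta)-\pi\theta-H(\pi)$ is the Kullback-Leibler divergence of the Bernoulli laws with means $\pi$ and $\mu=\mu(\theta)$. It lies between $0$ and $(\pi-\mu)^2/(\mu(1-\mu))$. Round $\mu$ to a multiple $\pi$ of $1/(20T)$, towards the nearer end of $[0,1]$. Then this bound is at most $1/(10T)$. After rounding the entropies, $d$ is within $1/(5T)$ of a maximum of $20T+1$ rational affine functions. So two linear programs give $\hat l$ and $\tilde l$ within $1/5$ each. □

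Call a Poisson problem **tame** if $z_t^T\beta^*\le0$ and $|z_t^T(\beta-\beta^*)|\le1$ for all $t$ and all $\beta\in R$. Part (a) of the next theorem is classical. The statistic in part (b) is of a type known from identity testing, cf. [Daskalakis et al. (2018)].

**Theorem 2.4 (Normal and Tame Poisson Problems)**

*There are valid procedures with power at least $1-\alpha$*

*(a) on all normal problems with $\mathcal E\ge C$,*

*(b) on all tame Poisson problems with $\mathcal E\ge C\sqrt T$.*

Proof:
(a) A quadratic program gives the point $\tilde\theta$ of $ZR$ nearest to $\theta^*=Z\beta^*$. If $D$ is their distance, then $B=D^2/8$. Read $y$ within Euclidean distance $1$. Reject if $D\ge C_1$ and $(\theta^*-\tilde\theta)^T(y-\tilde\theta)\ge D^2/2$. On $ZR$ we have $(\theta^*-\tilde\theta)^T(\theta-\tilde\theta)\le0$. So for $D\ge C_1$ both errors are at most $\Phi(1-D/2)\le\alpha$, and (3) completes the proof.

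(b) Tameness is checked by linear programs, and the procedure accepts if it fails. Let $\mu_t$ and $\mu_t^*$ be the means under $\beta$ and $\beta^*$. Choose rational $\kappa_t\in[\mu_t^*,\mu_t^*+1/T]$, and put $\omega=1/\lceil\sqrt T\rceil$, $v_t=\kappa_t+\omega$ and $e_t=\mu_t-\kappa_t$. The statistic
$$W=\sum_t\frac{(y_t-\kappa_t)^2-y_t}{v_t}$$
has mean $D=\sum e_t^2/v_t$. Since $\mu_t\le v_t+|e_t|$, its variance is
$$\sum_t\frac{2\mu_t^2+4\mu_te_t^2}{v_t^2}\le4\Big(T+\frac D\omega+D+\frac{D^{3/2}}{\sqrt\omega}\Big)\le C\big(T+D^{3/2}T^{1/4}\big). \tag{6}$$

With $u_t=z_t^T(\beta-\beta^*)$, compute $D_0=\min_R\sum\kappa_tu_t^2$. On $R$ we have $|e_t|\ge\kappa_t|u_t|/2-2/T$, hence $e_t^2\ge\kappa_t^2u_t^2/8-4/T^2$. Together with $\kappa_t^2/v_t\ge\kappa_t-\omega$ this gives $D\ge(D_0-\sqrt T)/8-8$. At $\beta^*$ we have $D\le2$.

Reject if $W\le C_1\sqrt T$ and $D_0\ge C_2\sqrt T$. By (6) and Chebyshev's inequality we can choose $C_1$ so that the first condition has probability at least $1-\alpha$ under $\beta^*$, and then $C_2$ so that the procedure is valid. Finally $B=\inf_R\frac12\sum\mu_t^*(e^{u_t/2}-1)^2\le D_0$. By (3) the second condition holds if $\mathcal E\ge C\sqrt T$. □

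### 2.2 A Polytope with Concealed Vertices

A graph $G$ with $m$ vertices is a **yes-graph** if it has an independent set of at least $m/3$ vertices. It is a **no-graph** if all its independent sets have at most $3m/10$ vertices.

**Theorem 2.5 ([Håstad (2001)])**

*It is NP-hard to distinguish yes-graphs from no-graphs.*

Håstad's theorem 6.5 shows that it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which at most $9/10$ of the clauses can be satisfied. Take one vertex for each occurrence of a literal, and join two occurrences if they share a clause or contradict each other. The independence number is the largest number of simultaneously satisfiable clauses, which gives the form above.

Disjoint copies of a graph preserve both properties. So we may assume that $m$ exceeds any given constant. Put
$$k=2\lceil\log_2m\rceil,\qquad n=mk,\qquad s=2^{-15},\qquad\tau=2^{-31},\qquad\Delta=2^{-45}.$$
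Then $m^2\le2^k\le4m^2$. No attempt is made to optimize constants.

**Lemma 2.6 (Two Distant Cosets)**

*In time polynomial in $m$ one can find a subspace $V_0\subset\mathbb F_2^k$ of dimension $k/2$ and a coset $V_1$ of it with the following properties. The Hamming distance between $V_0$ and $V_1$ exceeds $k/10$, and every nonzero word of $V_0^\perp$ has weight greater than $k/10$.*

Proof:
This is the usual Gilbert-Varshamov argument. A Hamming ball of radius $k/10$ contains at most $2^{0.47k}$ words. Hence for every subspace of dimension at most $k/2$ some word has distance greater than $k/10$ from it, and exhaustive search finds such a word. Starting from $\{0\}$, adjoin such a word $k/2$ times to obtain $V_0^\perp$. Apply the argument once more, to $V_0$, to obtain $V_1$. □

For $v\in\{0,1\}^k$ let $\mathrm{dec}(v)\in\{0,1\}$ be the index of a nearest one of the two cosets. By the triangle inequality, all words of the other coset have distance greater than $k/20$ from $v$.

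**Def. 2.7 (The Polytope $P(G)$)**

*$P(G)$ consists of all $w\in[0,1]^m$ and $x=(x^{(1)},\dots,x^{(m)})\in[0,1]^n$, with blocks $x^{(i)}\in[0,1]^k$, such that*
$$w_i+w_j\le1\ \text{ for all edges } ij,\qquad\sum_iw_i\ge m/3, \tag{7}$$
$$|w_i-\mathrm{dec}(v)|\le\frac{20}k\,\|x^{(i)}-v\|_1\quad\text{for all } i \text{ and all } v\in\{0,1\}^k, \tag{8}$$
$$\sum_{j=1}^nx_j\le(\tfrac12+\tau)\,n. \tag{9}$$

On the unit cube both sides of (8) are affine functions, and (8) is understood as the corresponding linear inequality. So $P(G)$ is given by $O(m^3)$ linear inequalities. It always contains the centre of the cube.

**Lemma 2.8 (No-Graphs)**

*If $G$ is a no-graph, then $\sum_jx_j(1-x_j)\ge n/1200$ on $P(G)$.*

Proof:
Let $\phi(u)=\min(u,1-u)$. The vertices with $w_i>\frac12$ form an independent set. Hence (7) gives $m/3\le3m/10+\sum\phi(w_i)$, that is $\sum\phi(w_i)\ge m/30$.

In (8) let $v$ be a rounding of $x^{(i)}$. This yields $\phi(w_i)\le\frac{20}k\sum_j\phi(x^{(i)}_j)$. Summation over $i$ gives $\sum_j\phi(x_j)\ge n/600$. Finally $u(1-u)\ge\phi(u)/2$. □

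For a yes-graph $P(G)$ has many integral points, and each of them encodes a large independent set. Seen through noise, a suitable random one looks like a uniformly random corner of the cube.

**Lemma 2.9 (Yes-Graphs)**

*If $G$ is a yes-graph, there is a random point $(w,x)\in P(G)$ with $x\in\{0,1\}^n$ and the following property. Let $F_0,F_1$ be distributions with TV at most $s$, and let $\bar F=(F_0+F_1)/2$. Given $x$, draw $y_j$ independently from $F_{x_j}$. Then the law of $y$ has TV at most $m^{-1/2}+e^{-2\tau^2m}$ from $\bar F^{\otimes n}$.*

Proof:
Let $w$ be the indicator of an independent set with at least $m/3$ vertices. Draw the blocks independently, with $x^{(i)}$ uniform on $V_{w_i}$. Then (7) holds. So does (8), because its left side vanishes unless $\|x^{(i)}-v\|_1>k/20$.

The density of $F_\xi$ with respect to $\bar F$ has the form $1+(-1)^\xi\psi$ with $|\psi|\le1$. Under $\bar F$ we have $E\psi=0$ and $E\psi^2\le E|\psi|\le s$. The mean of $(-1)^{v\cdot x^{(i)}}$ is $\pm1$ for $v\in V_0^\perp$ and $0$ otherwise. So one block of $y$ has the density
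$$\sum_{v\in V_0^\perp}\pm\prod_{j:\,v_j=1}\psi(y_j)$$
with respect to $\bar F^{\otimes k}$. The summands are orthogonal. By lemma 2.6 the second moment of this density is at most
$$1+2^{k/2}s^{k/10}=1+2^{-k}\le1+m^{-2}.$$
The $m$ independent blocks therefore have $\chi^2$-divergence at most $e^{1/m}-1\le2/m$ from $\bar F^{\otimes n}$, and TV at most $m^{-1/2}$.

Since $V_0^\perp$ has no word of weight one, each $x_j$ has mean $\frac12$. By Hoeffding's inequality for the block sums, (9) fails with probability at most $e^{-2\tau^2m}$. Conditioning on (9) completes the proof. □

### 2.3 Lower Bounds

Let the responses be Bernoulli or Poisson, and fix a rational $\varepsilon\in(0,1)$.

- In the Bernoulli case put $t(p)=p$ and $a=-2$.
- In the Poisson case put $t(p)=\sqrt p$, and choose an integer $a$ with $e^{a+1}\le\varepsilon n^{-1/2}\le e^{a+3}$.

In both cases $0<\mu'\le\mu$ on the whole line, and on $J=[a-1,a+1]$
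$$\mu\le1,\qquad\mu'\ge\mu/2,\qquad\mu''\ge\mu/3. \tag{10}$$
The TV between two response distributions is at most the difference of their means. On $J$ it is therefore at most the difference of their parameters.

Define $\bar\mu$ and $\bar\theta$ by $\bar\mu=\mu(\bar\theta)=\frac12(\mu(a)+\mu(a+s))$. Compute a rational $\theta_0$ with
$$\bar\theta\le\theta_0+\Delta\le\bar\theta+n^{-2},$$
and let $M=n\mu(\theta_0)$. Then $\theta_0$ and $\theta_0+\Delta$ lie in $J$, and $c\,t(n)\le M\le t(n)$.

**Lemma 2.10 (Separation or Imitation)**

*For large $m$ the following holds.*

*(a) If $G$ is a no-graph, then $\sum_j\mu(a+sx_j)\le M$ on $P(G)$.*

*(b) If $G$ is a yes-graph, draw $x$ as in lemma 2.9 and then responses with parameters $a+sx_j$. Their law has TV at most $2\varepsilon/3$ from that of $n$ independent responses with parameter $\theta_0+\Delta$.*

*(c) Let $0<\delta\le\Delta$, and let $S$ be the sum of $n$ independent responses. The event*
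$$S\ge(1+\delta/4)M \tag{11}$$
*has probability at most $e^{-\delta^2M/243}$ if $ES\le(1+\delta/8)M$. It has probability at least $1-e^{-\delta^2M/243}$ if all parameters equal $\theta_0+\delta$.*

Proof:
(a) On $[a,a+s]$ we have $\mu''\ge\bar\mu/6$. Hence for $0\le u\le1$
$$\mu(a+su)\le\mu(a)+u\big(\mu(a+s)-\mu(a)\big)-\frac{s^2\bar\mu}{12}\,u(1-u).$$
Further, $\mu(a+s)-\mu(a)\le2s\bar\mu$. By (9) and lemma 2.8,
$$\frac1n\sum_j\mu(a+sx_j)\le\bar\mu\Big(1+2s\tau-\frac{s^2}{14400}\Big)\le(1-\Delta)\bar\mu\le e^{-\Delta}\bar\mu\le\mu(\theta_0).$$

(b) Apply lemma 2.9 to the distributions with parameters $a$ and $a+s$. In the Bernoulli case $\bar F$ is exactly the distribution with parameter $\bar\theta$.

In the Poisson case let $\sigma=\frac12(\mu(a+s)-\mu(a))\le\bar\mu$. The density of $\bar F$ with respect to the Poisson law with mean $\bar\mu$ has second moment $\cosh(\sigma^2/\bar\mu)\le e^{\bar\mu^2/2}$. As $n\bar\mu^2\le\varepsilon^2$, the $n$-fold products have $\chi^2$-divergence at most $e^{\varepsilon^2/2}-1\le\varepsilon^2$, and TV at most $\varepsilon/2$.

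In both cases, replacing $\bar\theta$ by $\theta_0+\Delta$ costs at most $1/n$.

(c) We use Chernoff's bounds for $0<u\le1$. If $ES\le M'$, then $P(S\ge(1+u)M')\le e^{-u^2M'/3}$. If $ES\ge M'$, then $P(S\le(1-u)M')\le e^{-u^2M'/2}$. The first applies with $M'=(1+\delta/8)M$ and $u=\delta/9$. By (10) the second applies with $M'=(1+\delta/2)M$ and $u=\delta/6$. □

**Theorem 2.11 (Linear Restrictions in a One-Way Layout)**

*Assume NP ⊄ BPP. For every valid procedure there are problems with $Z=I_p$, bounded $R$ and arbitrarily large $p$ such that*
$$\mathcal E\ge c\,t(p),\quad\text{but the power is at most }\alpha+\varepsilon.$$
*In the Bernoulli case all success probabilities on $R$ and at $\beta^*$ lie in $[0.1,0.2]$. In the Poisson case the problems are tame.*

Proof:
Let $p=n+m$, and let $\mathbf 1$ denote a vector of ones. From $G$ we construct in polynomial time
$$R=\big\{(a\mathbf 1+sx,\ a\mathbf 1+m^{-2}w)\mid(w,x)\in P(G)\big\},\qquad\beta^*=\big((\theta_0+\Delta)\mathbf 1,\ a\mathbf 1\big).$$
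The last two assertions of the theorem are immediate. For a no-graph, apply the test (11) with $\delta=\Delta$ to the first $n$ responses. Lemma 2.10 (a) and (c) give $\mathcal E\ge\Delta^2M/243\ge c\,t(p)$.

For a yes-graph, lemma 2.10 (b) applies to the first $n$ responses, and the last $m$ responses add at most $1/m$ to the TV. So for large $m$ the law $P_{\beta^*}$ is within TV $3\varepsilon/4$ of a mixture of null distributions. A valid procedure then has power at most $\alpha+3\varepsilon/4$.

Suppose its power exceeded $\alpha+\varepsilon$ for all sufficiently large no-graphs. Given $G$, we can simulate $P_{\beta^*}$ within TV $\varepsilon/16$ in polynomial time and run the procedure. The rejection probabilities for the two kinds of graphs are then separated by a gap of at least $\varepsilon/8$. So $O(\varepsilon^{-2})$ repetitions distinguish them with error at most $1/3$. By theorem 2.5 this implies NP ⊆ BPP. □

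By theorems 2.3 and 2.4 (b), the order $t(p)$ cannot be increased in these classes of problems. We now move the constraints into the design, so that only one sign restriction remains.

**Theorem 2.12 (One Coefficient)**

*Assume NP ⊄ BPP. Consider a procedure that is valid for $H_0:\beta_1\le0$ in every design, the other coefficients being unrestricted. Then there are designs of full rank with arbitrarily large $p$ and $T\le p^7$, and rational vectors $\gamma\in\mathbb R^{p-1}$, such that*

*(a) the evidence at $\beta^*=(\delta,\gamma)$ is at least $c\,\delta^2t(p)$ for all $0<\delta\le\Delta$,*

*(b) the power of the procedure at $\beta^*=(\Delta,\gamma)$ is at most $\alpha+\varepsilon$.*

*In particular, a test of level $\alpha$ has power at least $1-\alpha$ already at $\beta_1=C\,t(p)^{-1/2}$.*

Proof:
*The design.* Let $Q$ be the convex hull of the origin and $P(G)\times\{1\}$, with points $\nu=(w,x,\lambda)$. It is described by $0\le\lambda\le1$ and by the inequalities of $P(G)$, including the box constraints, with all constant terms multiplied by $\lambda$. Write this system as
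$$g_i^T\nu\le q_i,\qquad i=1,\dots,L,$$
where $q_i\in\{0,1\}$ and $L=O(m^3)$.

The coefficient vector is $\beta=(\beta_1,\nu,h)$ with a scalar $h$, so $p=n+m+3$. There are three groups of observations.

| Group | Index | Linear predictor |
|---|---|---|
| I | $j=1,\dots,n$ | $\beta_1+(h-\lambda)\theta_0+\lambda a+sx_j$ |
| II | $i=1,\dots,L$ | $3n^3(g_i^T\nu-q_ih)-nh$ |
| III | $n^6$ replicates | $-2h$ |

If all predictors vanish, then groups III, II and I give in turn $h=0$, $\nu=0$ and $\beta_1=0$. So the design has full rank. Let $\gamma$ be given by $\nu=0$ and $h=1$. At $(\delta,\gamma)$ all predictors of group I equal $\theta_0+\delta$. Whenever $\nu\in Q$ and $h=1$, all responses of group II are zero with probability at least $1-Le^{-n}$.

*Yes-graphs.* Take $\beta_1=0$, $h=\lambda=1$ and the random point $(w,x)$ of lemma 2.9. Compare this mixture of null distributions with the law at $(\Delta,\gamma)$. Group I contributes TV at most $2\varepsilon/3$, group II at most $2Le^{-n}$, and group III nothing. The reduction in the proof of theorem 2.11 now shows that (b) holds for arbitrarily large no-graphs. It remains to prove (a) for these.

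*No-graphs.* Let $\eta=n^{-2}$, and suppose first that $\delta\ge n^{-1/2}$. Reject $H_0$ if the following three conditions all hold:

1. The sum of group III lies between $(1-\eta/4)n^6\mu(-2)$ and $(1+\eta/4)n^6\mu(-2)$.
2. All responses of group II are zero.
3. The sum $S$ of group I satisfies (11).

If $|h-1|>\eta$, the ratio $\mu(-2h)/\mu(-2)$ lies outside $(e^{-\eta},e^\eta)$. Since $\eta^2n^6=n^2$, Chernoff's bounds show that condition 1 then holds with probability at most $e^{-n}$. They also show that it fails with probability at most $e^{-n}$ if $h=1$. The error of the second kind at $(\delta,\gamma)$ is thus at most $e^{-\delta^2M/243}+(L+1)e^{-n}$.

To bound the size, take any $\beta$ with $\beta_1\le0$. We may assume $|h-1|\le\eta$. If $g_i^T\nu>q_i+2\eta$ for some $i$, the $i$-th predictor of group II exceeds $n$. Condition 2 then has probability at most $e^{-n}$.

Otherwise $\nu$ violates each inequality by at most $2\eta$. For large $m$ the point $\nu^\circ=(\frac15\mathbf 1,\frac14\mathbf 1,\frac12)$ satisfies each of them with slack at least $\frac1{10}$. Hence
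$$\nu'=(w',x',\lambda')=\frac{\nu+20\eta\,\nu^\circ}{1+20\eta}\in Q,\qquad\|\nu-\nu'\|_\infty=20\eta\,\|\nu'-\nu^\circ\|_\infty\le20\eta .$$
As $|\theta_0|=O(\log n)$, the $j$-th predictor of group I is at most $\theta_j'+1/n$, where $\theta'_j=(1-\lambda')\theta_0+\lambda'a+sx_j'$.

The vector $\theta'$ is a convex combination of $\theta_0\mathbf 1$ and a vector covered by lemma 2.10 (a). Since $\mu$ is convex on $J$, we get $\sum\mu(\theta_j')\le M$. So $ES\le e^{1/n}M\le(1+\delta/8)M$. By lemma 2.10 (c), condition 3 has probability at most $e^{-\delta^2M/243}$.

As $M\le n$, both errors are at most $2e^{-\delta^2M/243}$ for large $m$. Averaging $\mathcal E\ge\delta^2M/243-\log2$ with $\mathcal E\ge\log2$ gives $\mathcal E\ge\delta^2M/486$. For $\delta<n^{-1/2}$ this follows from $\mathcal E\ge\log2$ alone. Since $p\le2n$, (a) is proved. □

**Remark:**

1. The proof uses validity only at $\beta_1=0$, so the theorem also holds for $H_0:\beta_1=0$. It covers confidence bounds as well. A polynomial-time lower bound for $\beta_1$ with coverage $1-\alpha$ in every design yields a valid procedure. On some of the above designs it is therefore nonpositive with probability at least $1-\alpha-\varepsilon$ when $\beta_1=\Delta$.

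2. The lower bounds do not use $\alpha<\frac12$, so they also restrict approximate methods. A polynomial-time test with power above $0.95$ on the problems of all large no-graphs must have actual size above $0.9$ on some design, unless NP ⊆ BPP. This applies to calibration by $\chi^2$-mixtures, by the bootstrap or by any other polynomial-time method.

3. Estimation in these designs is unproblematic. Under $(\Delta,\gamma)$, with probability tending to one, group II vanishes and groups I and III each contain zero and nonzero responses. A direction $\beta$ along which $l$ stays bounded below must have $z_t^T\beta\le0$ where $y_t=0$ and $z_t^T\beta\ge0$ elsewhere. This forces $h=0$, then $\nu=0$ because $Q$ is bounded, and then $\beta_1=0$. So the ML-estimate exists, and the global convergence theorem of [Kredler (1996)] applies.

## 3 A Normal Model with Parameter Restrictions

By theorem 2.4 (a), a given alternative causes no difficulty for normal responses. Usually, however, (2) is tested against all alternatives. In this section procedures receive only $(Z,A,b,y)$. A test **detects the distance $\rho$** if it has power at least $1-\alpha$ at every $\beta$ with $\mathrm{dist}(Z\beta,ZR)\ge\rho$.

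This is the minimax criterion of [Blanchard et al. (2018)]. Their paper contains the general upper bound of order $\sqrt T$ and also treats balls. We show that in polynomial time the order $\sqrt T$ cannot be improved, even on hypotheses whose minimax distance is bounded.

**Theorem 3.1 (Minimax Separation)**

*(a) There is a valid procedure that detects the distance $5\sqrt{T/\alpha}$ for all $(Z,A,b)$.*

*(b) Assume NP ⊄ BPP and let $\varepsilon>0$. For every valid procedure there are hypotheses with arbitrarily large $T$, $p\le5T$ and $Z=(I_T,0)$ with the following property. Some test of level $\alpha$ detects the distance $C$, but the procedure has power at most $\alpha+\varepsilon$ at some $\beta$ with $\mathrm{dist}(Z\beta,ZR)\ge c\sqrt T$.*

Proof:
(a) Read $y$ within distance $1$, and reject if $\mathrm{dist}(y,ZR)^2>4T/\alpha$. This needs one quadratic program. By Markov's inequality the rounded $y$ is within $2\sqrt{T/\alpha}$ of $Z\beta$ with probability at least $1-\alpha$. This gives both level and power.

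(b) Let $T=n$ and $r^2=(1-\frac1{300})s^2n$. Let $D$ be the polytope of all $(\theta',v)\in\mathbb R^{2n}$ with
$$|\theta_j'|\le n,\qquad\sum_jv_j\le r^2,\qquad v_j\ge2u\theta_j'-u^2\ \text{ for all } u\in\tfrac1n\mathbb Z\cap[-n,n].$$
Its projection to $\theta'$ contains the ball $\|\theta'\|\le r$ and lies in the ball $\|\theta'\|^2\le r^2+1$.

Take $Q$ from the proof of theorem 2.12. Let $R$ consist of all $\beta=(\theta,\theta',v,w,x,\lambda)$ with
$$(w,x,\lambda)\in Q,\qquad(\theta',v)\in(1-\lambda)D,\qquad\theta=\theta'+s(2x-\lambda\mathbf 1).$$
These are linear constraints, as in [Balas (1985)]. With $Z\beta=\theta$, the set $ZR$ is the convex hull of the projection of $D$ and the points $s(2x-\mathbf 1)$ with $(w,x)\in P(G)$.

Let $G$ be a no-graph. By lemma 2.8 these points have squared norm $s^2\sum(1-4x_j(1-x_j))\le r^2$. So $ZR$ lies between the two balls above. The statistic $\|y\|^2$ has mean $n+\|\theta\|^2$ and variance $2n+4\|\theta\|^2$. By Chebyshev's inequality, rejecting for $\|y\|^2>n+r^2+1+C_1\sqrt n$ has level $\alpha$.

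If $\mathrm{dist}(\theta,ZR)\ge C$, then $\|\theta\|^2-r^2\ge C\|\theta\|$ and $\sqrt n\le2\|\theta\|/s$. For large $C$ the same inequality therefore gives power $1-\alpha$. Moreover, every $\theta\in\{-s,s\}^n$ has distance at least $s\sqrt n-\sqrt{r^2+1}\ge c\sqrt n$ from $ZR$.

Now draw $\theta$ uniformly from $\{-s,s\}^n$, simulate $y$, and run the procedure. For a large yes-graph, lemma 2.9 with $F_0=N(-s,1)$ and $F_1=N(s,1)$ bounds the rejection probability by $\alpha+\varepsilon/2$. If (b) failed, it would exceed $\alpha+\varepsilon$ for all large no-graphs. As in theorem 2.11 this implies NP ⊆ BPP. □

## 4 Conclusion

Concavity of the log-likelihood makes restricted estimation easy, but it does not make powerful testing easy. In logistic regression, and unless NP ⊆ BPP, every polynomial-time test that is valid for all designs needs evidence of order $p$ in the worst case. This holds even when a single coefficient is tested. The likelihood ratio test with a universal critical value attains this order up to the factor $\log(eT/p)$. For polyhedral hypotheses in a one-way layout it attains it up to a constant.

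The lower bounds are worst-case statements with very small constants, and they do not conflict with the asymptotic theory for fixed $p$. In theorem 2.11 there is one response per parameter. In theorem 2.12 the responses of group II are almost deterministic.

Three questions are left open. We do not know whether the logarithmic factor is necessary, what the exact order is for Poisson problems that are not tame, or whether a single coefficient remains hard when all true success probabilities stay away from $0$ and $1$.
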